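\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{\bf Fitting Sparse Markov Models of Growing Order at the Optimal Sample Size Using Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Markov Model (SMM) of order $m$ on $d$ letters sorts the $p=d^m$ histories into groups that share a transition vector. Majumder, Lahiri and Martin showed that convex clustering tuned by BIC finds the groups when the model is fixed and the sample size tends to infinity. We let the order grow and determine how many observations are needed. Our estimator is convex clustering with uniform weights and an explicit penalty, followed by one likelihood reassignment. We bound its error probability in finite samples, with constants free of $m$ and with no mixing assumption. For a random partition, its probability of exact recovery is within $O(1/m)$ of the best possible at every sample size, even against competitors that know the transition vectors. Under a further explicit condition we prove a sharp threshold for exact recovery and find its order. In particular, if the average transition vector is uniform and the smallest transition probability is $\eps$, the threshold has order $p(\log p)^{\theta}$ with $\theta=\log(1/\eps)/\log d>1$. Thus order $p\log p$ observations are not enough for any method.
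\end{abstract}

\noindent{\it Keywords:} Convex clustering, exact recovery, hitting times, sharp threshold, multiplicative cascade.

\section{Introduction}

Consider a categorical time series $\{X_t\}$ on an alphabet $\Sigma$ of size $d\ge2$, in which each letter depends on the past only through the preceding $m$ letters. Such a chain has $p=d^m$ histories and $p(d-1)$ parameters. Variable length Markov chains \citep{ris,bw} save parameters by merging histories along a context tree. A Sparse Markov Model (SMM) permits arbitrary merging. It consists of a partition $\C=\{\C_1,\ldots,\C_{k_0}\}$ of $\Sigma^m$ and distinct probability vectors $\bm R_1,\ldots,\bm R_{k_0}$ such that
\begin{equation}\label{smm}
P\big(X_{t+1}=a\mid X_s,\,s\le t\big)=R_{\alpha,a}\quad\text{whenever }(X_{t-m+1},\ldots,X_t)\in\C_\alpha .
\end{equation}
The problem is to recover $\C$ from one trajectory when $k_0$ and the $\bm R_\alpha$ are unknown.

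The model is due to \citet{ggl}, who proved consistency of BIC at fixed order. Bayesian fitting methods were given by \citet{jaa}, \citet{xio} and \citet{ben}. Our starting point is \citet{mlm}, who apply convex clustering to the empirical transition vectors. They prove that, under conditions on the fusion weights taken from \citet{sun}, the solution path contains $\C$ and BIC prefers it, with probability tending to one. Their model is held fixed as the sample size $n$ grows. They give an exponential bound for the first event, no rate for the selected partition, and no lower bound.

Sparse models matter most when $p$ is large, and there the existing results concern other questions. \citet{mml} prove a central limit theorem for additive functionals of chains of growing order. \citet{ost} select lags in mixture transition distribution models. \citet{sko} studies estimation of the kernel of a binary chain of large order, and shows that the mixing time can be exponential in the order. \citet{spy} obtain recovery limits for block Markov chains, where each state can jump to every other state and the stationary law is uniform up to constants. Neither feature holds in \eqref{smm}.

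This paper replaces fixed-order consistency by three results for a modified convex clustering estimator. Theorem~\ref{thm1} is a finite-sample error bound whose constants do not depend on the order. Theorem~\ref{thm2} shows that, for a random partition, no estimator has a noticeably higher probability of exact recovery at any sample size. Theorem~\ref{thm3} identifies the critical sample size up to a factor $1+o(1)$ and computes its order. The threshold is governed by histories whose predecessors, several steps back, all make them unlikely. This is the source of an unexpected power of the logarithm.

Several ideas are borrowed. Rough clustering followed by likelihood reassignment, with a threshold involving a Chernoff-type divergence, is standard for block models and mixtures \citep{as,gao,dre}. \citet{jvz} showed that uniform-weight convex clustering recovers the cores of mixture components. Approximating a stationary law by a few steps from a reference measure follows \citet{bcs}. The closest analogue of our exponent is due to \citet{cq}. They showed that atypical in-neighbourhoods give sparse directed configuration models on $N$ vertices a cover time of order $N\log^\gamma N$. Our graph is the deterministic de Bruijn graph, so their method of exposing edges one at a time is unavailable, and we use an induction on word length instead.

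Section~\ref{method} defines the estimator and Section~\ref{results} states the results. Section~\ref{examples} evaluates the threshold in two examples, and Section~\ref{summary} concludes. All proofs are in the appendix.

\section{Methodology}\label{method}

\subsection{Notation}

Words are written with the oldest letter first. A word $x$ has length $|x|$, and $x_{[k]}$ is its prefix of length $k$. The history at time $t$ is $Y_t=(X_{t-m+1},\ldots,X_t)$. When the letter $a$ is emitted, the history $j$ is followed by $j\oplus a$. We observe $Y_0,X_1,\ldots,X_n$ and put
\[
N_{j,a}=\sum_{t=0}^{n-1}\ind(Y_t=j,\,X_{t+1}=a),\qquad N_j=\sum_aN_{j,a}.
\]
The label of $j\in\C_\alpha$ is $z(j)=\alpha$, and $p_\alpha=|\C_\alpha|$. For given labels, $P_i$ and $E_i$ refer to the chain started from $i$, and $P^t(i,j)=P_i(Y_t=j)$. The stationary probability of $j$ is $q_j$.

\subsection{Description of the Method}

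The method uses an integer $r\ge1$ and a number $h\in(0,1]$, both specified in Section~\ref{tuning}. Let $\mathcal S=\{j:N_j\ge r\}$. For $j\in\mathcal S$, let $\mathbf v_j$ be the empirical distribution of the letters that follow the first $r$ visits to $j$.

\medskip\noindent\emph{Step 1.} With $\lambda=h/p$, minimize over $\mathbf b_j\in\mathbb R^d$
\begin{equation}\label{crit}
\frac12\sum_{j\in\mathcal S}\|\mathbf v_j-\mathbf b_j\|_2^2+\lambda\sum_{\{i,j\}\subset\mathcal S}\|\mathbf b_i-\mathbf b_j\|_2 .
\end{equation}
Histories with the same minimizer $\mathbf b_j^*$ form a cluster. Keep the clusters $B_1,\ldots,B_{\hat k}$ having at least $hp$ members. Put $\hat\mu_\alpha=|B_\alpha|/p$, and let $\hat{\bm R}_\alpha$ be the average of the $\mathbf v_j$ over $B_\alpha$.

\medskip\noindent\emph{Step 2.} Give every $j\in\Sigma^m$ a label
\[
\hat z(j)\in\arg\max_{\alpha\le\hat k}\ \hat\mu_\alpha\prod_a\hat R_{\alpha,a}^{\,N_{j,a}},
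\]
where $0^0=1$. The estimator $\hat\C$ is the partition induced by $\hat z$. If no cluster was kept, $\hat\C$ has one block.

\subsection{Computational considerations}

Problem \eqref{crit} is the usual strictly convex clustering problem, so the solvers of \citet{chi} and \citet{sun} apply. It is solved for one value of $\lambda$. Step~2 costs $O(pd\hat k)$ operations.

\subsection{Selection of the Tuning Parameter}\label{tuning}

Fix any $\gamma\in(0,1/4)$. In place of a BIC search we set
\begin{equation}\label{rdef}
r=\max\big\{k\ge1:\ \#\{j:N_j<k\}\le p/k^3\big\},\qquad h=r^{-\gamma}.
\end{equation}
No unknown parameter enters this choice.

\section{Conditions and Theoretical Results}\label{results}

\subsection{Conditions}

Let $\tau_j=1+\min\{t\ge0:Y_t=j\}$, and define
\begin{gather*}
H_j=\max_iE_i\tau_j,\qquad
D_\alpha=\min_{\beta\ne\alpha}\Big(1-\inf_{0<s<1}\sum_aR_{\alpha,a}^{1-s}R_{\beta,a}^{s}\Big),\\
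\Psi(x)=\sum_{j\in\Sigma^m}\exp\big(-xD_{z(j)}/H_j\big).
\end{gather*}
The \emph{critical sample size} $n_*$ is the unique solution of $\Psi(n_*)=1$. The finite-sample bound needs only the following condition.

\medskip\noindent(C1) The chain $\{Y_t\}$ is irreducible and $k_0\ge2$. For some $\delta,\pi_0,\eps>0$, we have $\|\bm R_\alpha-\bm R_\beta\|_2\ge\delta$ for $\alpha\ne\beta$, every $p_\alpha$ is at least $\pi_0p$, and every nonzero $R_{\alpha,a}$ is at least $\eps$.

\medskip\noindent Each fixed irreducible SMM with two or more groups satisfies (C1). Optimality is stated for random partitions.

\medskip\noindent(C2) The vectors $\bm R_1,\ldots,\bm R_{k_0}$, $k_0\ge2$, are distinct and have smallest entry $\eps>0$. The labels $z(j)$ are independent with common law $\mu$, where $\mu_{\min}=\min_\alpha\mu_\alpha>0$, and are independent of $Y_0$. The parameters $k_0,\bm R_\alpha,\mu$ do not depend on $m$.

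\medskip\noindent Under (C2), $\PP$ and $\EE$ average over the labels and the trajectory. Let $\nu=\sum_\alpha\mu_\alpha\bm R_\alpha$ and $\nu_*=\min_a\nu_a$. Call a letter $a$ \emph{rare} if $\nu_a=\nu_*$. Put
\[
w=\max_{\alpha,a}R_{\alpha,a}/\nu_a>1,\qquad\kappa=w\max_a\nu_a .
\]

\noindent(C3) We have $\kappa<1$, and $R_{\alpha_0,a_0}=\eps$ for some $\alpha_0$ and some rare letter $a_0$.

\medskip\noindent Condition (C3) always holds when $\nu$ is uniform, since then $\kappa=\max R_{\alpha,a}$. It also holds on a nonempty open set of parameters; see Section~\ref{examples}.

Two auxiliary results come first. One of them controls the counts at a single history without any reference to mixing.

\begin{proposition}\label{prop1}
Let the chain be irreducible, $j\in\C_\alpha$ and $\rho\in(0,1)$. If $f:\Sigma\to[0,\infty)$ satisfies $\sum_aR_{\alpha,a}f(a)\le\rho$, then for every initial distribution
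\[
E\prod_af(a)^{N_{j,a}}\le\rho^{-1}\exp\big(-n(1-\rho)/H_j\big).
\]
\end{proposition}

The other describes the output of Step~1.

\begin{proposition}\label{prop2}
Assume (C1). There are $c,C>0$, depending only on $d,\delta,\pi_0,\gamma$, with the following property. Let $r_0\ge C$ be an integer and let $\zeta\ge Cr_0^{-3}$. Outside an event of probability at most
\[
C\exp\big(-cr_0^{1-4\gamma}\big)+C\sum_{k\ge r_0}\exp(-ckp\zeta^2),
\]
the inequality $r\ge r_0$ implies that $\hat k=k_0$ and, after relabelling, that $|\hat R_{\alpha,a}-R_{\alpha,a}|\le\zeta$ and $|\hat\mu_\alpha-p_\alpha/p|\le\zeta$ for all $\alpha$ and $a$.
\end{proposition}

\subsection{Main Results}

The first theorem applies to an arbitrary nonrandom partition.

\begin{theorem}\label{thm1}
Assume (C1). Let $\eta\in(0,1)$ and suppose that $\psi=\Psi((1-\eta)n)\le1$. Then, for every initial distribution,
\[
P(\hat\C\ne\C)\le C\psi+C\exp\Big[-c\big(\log(p/\psi)\big)^{1-4\gamma}\Big],
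\]
where $c,C>0$ depend only on $d,\delta,\pi_0,\eps,\gamma,\eta$.
\end{theorem}

So $\hat\C$ is consistent whenever $\psi\to0$, however the order and the partition vary with $n$. The fixed-order setting of \citet{mlm} is a special case.

\begin{corollary}\label{cor1}
\begin{itemize}
\item[(a)] For each fixed irreducible SMM with $k_0\ge2$, $P(\hat\C\ne\C)\le C\exp(-cn^{1-4\gamma})$.
\item[(b)] If (C1) holds with fixed constants and no $R_{\alpha,a}$ vanishes, then $P(\hat\C\ne\C)\to0$ as $m\to\infty$, provided that $n\ge Cm^2\eps^{-m}$.
\end{itemize}
\end{corollary}

Next we compare $\hat\C$ with an arbitrary estimator $\tilde\C$. The competitor may use $k_0$, the $\bm R_\alpha$ and $\mu$, and has no computational limit.

\begin{theorem}\label{thm2}
Assume (C2). There is a constant $C$ such that, for all $m,n\ge1$ and every $\tilde\C$,
\[
\PP(\hat\C=\C)\ge\PP(\tilde\C=\C)-C/m .
\]
\end{theorem}

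It remains to say when recovery is possible. Let $\theta\ge1$ be the solution of
\begin{equation}\label{theta}
\sum_{a\in\Sigma}(\eps\nu_a/\nu_*)^{1/\theta}=1 .
\end{equation}
Put $\Lambda=m$ if there are at least two rare letters, and $\Lambda=\log m$ if there is only one. Finally, let
\[
n_0=\nu_*^{-m}\Lambda^\theta .
\]

\begin{theorem}\label{thm3}
Assume (C2) and (C3), and fix $\eta\in(0,1)$. As $m\to\infty$, with $n=n_m$ arbitrary:
\begin{itemize}
\item[(a)] $\PP(cn_0\le n_*\le Cn_0)\to1$ for some constants $c,C>0$;
\item[(b)] $\PP\big(\hat\C\ne\C,\ n\ge(1+\eta)n_*\big)\to0$;
\item[(c)] $\sup_{\tilde\C}\PP\big(\tilde\C=\C,\ n\le(1-\eta)n_*\big)\to0$.
\end{itemize}
Moreover, the solution $x$ of $\sum_j\exp(-xD_{z(j)}q_j)=1$ satisfies $x/n_*\to1$ in probability.
\end{theorem}

Part (c) shows that Theorem~\ref{thm1} would be false if the $D_\alpha$ were multiplied by any constant larger than one. For uniform $\nu$, equation \eqref{theta} reads $d\eps^{1/\theta}=1$, and $\eps<1/d$. This gives the following consequence.

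\begin{corollary}\label{cor2}
Assume (C2) with $\nu$ uniform, and let $\theta=\log(1/\eps)/\log d>1$. There are $c,C>0$ such that, as $m\to\infty$, $\PP(\hat\C=\C)\to1$ if $n\ge Cp(\log p)^\theta$, while $\sup_{\tilde\C}\PP(\tilde\C=\C)\to0$ if $n\le cp(\log p)^\theta$.
\end{corollary}

\section{Examples}\label{examples}

The second simulation of \citet{mlm} has $d=k_0=4$, with $R_{\alpha,\alpha}=0.7$ and all other entries $0.1$. Assign these vectors to the histories uniformly at random. Then $\nu$ is uniform, $D_\alpha=0.8-2\sqrt{0.07}\approx0.271$ and $\theta=\log_410\approx1.66$. The critical sample size has order $4^mm^{\theta}$. Treating all histories as equally frequent would suggest the smaller order $4^mm$.

For a nonuniform example, take $\bm R_1=(0.35,0.65)$ and $\bm R_2=(0.45,0.55)$ with equal probabilities. Then $\nu=(0.4,0.6)$ and $\kappa=0.675$, so (C3) holds here and at all nearby parameters. There is one rare letter, and the critical sample size has order $2.5^m(\log m)^\theta$ with $\theta\approx1.2$.

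\section{Summary}\label{summary}

Convex clustering followed by one reassignment recovers an SMM of growing order under an explicit hitting-time condition. For random partitions it is asymptotically as good as any estimator, and under (C3) its sample size threshold is sharp and of known order.

The results have limits. They concern the modified estimator, and we make no optimality claim for the original BIC-tuned procedure. The order $m$ is given, and as it grows each group must hold a fixed fraction of the histories. Without (C3), Theorems~\ref{thm1} and~\ref{thm2} still apply, but we do not locate the threshold. The rule \eqref{rdef} was chosen for the proofs, and its performance at moderate sample sizes has not been tested.

\appendix
\section{Proof of Theorems}

The constants $c,C$ may change from line to line. As in \citet{bil}, generate the chain from independent letters $\xi_{j,l}\sim\bm R_{z(j)}$, where $\xi_{j,l}$ is emitted at the $l$th visit to $j$.

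\subsection{Proof of Proposition~\ref{prop1}}

We use Kac's moment argument. Since $\tau_j=\sum_{t\ge0}\ind(\tau_j>t)$,
\[
\tau_j^k\le k!\sum_{0\le t_1\le\cdots\le t_k}\ind(\tau_j>t_k).
\]
Summing over $t_k,t_{k-1},\ldots$ in turn with the Markov property gives $E_i\tau_j^k\le k!H_j^k$. Put $x=(1-\rho)/H_j$ and $\phi(i)=E_ie^{x\tau_j}$. Then $1\le\phi\le1/\rho$.

For $i\ne j$ we have $\phi(i)=e^xE_i\phi(Y_1)$. At $j$ we have $\phi(j)=e^x\ge e^x\sum_aR_{\alpha,a}f(a)\phi(j\oplus a)$. Hence
\[
e^{xt}\phi(Y_t)\prod_{s<t:\,Y_s=j}f(X_{s+1})
\]
is a supermartingale. Compare its means at times $0$ and $n$.\qed

\subsection{Proof of Proposition~\ref{prop2}}

We need two known facts about \eqref{crit} \citep{pan,jvz}, whose proofs are short. First, the subgradient condition gives $\|\mathbf b_j^*-\mathbf v_j\|_2\le\lambda p=h$.

Second, if $G\subset\mathcal S$ and $\|\mathbf v_i-\mathbf v_j\|_2\le\lambda|G|$ for all $i,j\in G$, then $G$ lies in one cluster. To see this, replace the $\mathbf b_j^*$, $j\in G$, by their mean $\bar{\mathbf b}$. By convexity, the penalty between $G$ and its complement does not increase. The quadratic term changes by
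\[
\frac1{|G|}\sum_{\{i,j\}\subset G}\langle\mathbf v_i-\mathbf v_j,\mathbf b_i^*-\mathbf b_j^*\rangle-\frac12\sum_{j\in G}\|\mathbf b_j^*-\bar{\mathbf b}\|_2^2 .
\]
The first term is at most the penalty saved inside $G$. Optimality therefore forces the second to vanish.

Let $\mathbf v_{j,k}$ be the empirical distribution of $\xi_{j,1},\ldots,\xi_{j,k}$. Call $k$ \emph{good} if both of the following hold:
\begin{itemize}
\item at most $p/k^3$ histories have $\|\mathbf v_{j,k}-\bm R_{z(j)}\|_2>k^{-2\gamma}$;
\item for each $\alpha$, the average of $\mathbf v_{j,k}$ over $\C_\alpha$ is within $\zeta/2$ of $\bm R_\alpha$ in every coordinate.
\end{itemize}
By the inequalities of Hoeffding and Markov, $k$ fails to be good with probability at most
\[
2dk^3\exp(-2k^{1-4\gamma}/d)+2dk_0\exp(-k\pi_0p\zeta^2/2).
\]
As $k_0\le1/\pi_0$, summing over $k\ge r_0$ gives the stated bound.

Suppose now that $r\ge r_0$ and that $r$ is good. Let $G_\alpha=\{j\in\C_\alpha\cap\mathcal S:\|\mathbf v_j-\bm R_\alpha\|_2\le h^2\}$. By \eqref{rdef}, at most $2p/r^3$ histories lie outside $\bigcup_\alpha G_\alpha$. If $r_0$ is large, then $|G_\alpha|\ge\pi_0p/2$, $h\le\pi_0/4$ and $2h+2h^2<\delta$. The second fact puts each $G_\alpha$ inside one cluster, and the first shows that these $k_0$ clusters are distinct. They are kept. Any other cluster has at most $2p/r^3<hp$ members and is discarded.

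Thus $\hat k=k_0$ and $|B_\alpha\triangle\C_\alpha|\le2p/r^3$. The averages of $\mathbf v_{j,r}$ over $B_\alpha$ and over $\C_\alpha$ then differ by $O(r^{-3})$, and so do $\hat\mu_\alpha$ and $p_\alpha/p$. These differences are at most $\zeta/2$.\qed

\subsection{Proof of Theorem~\ref{thm1}}

Let $x=\log(p/\psi)$. We may assume that $x$ is large, since otherwise the bound is trivial. Put $r_0=\lfloor c_0x\rfloor$. Proposition~\ref{prop1} with $f\equiv\rho=1-(1-\eta/2)D_{z(j)}\ge\eta/2$ gives
\[
\sum_jP(N_j<r_0)\le(2/\eta)^{r_0}\Psi\big((1-\eta/2)n\big)\le(2/\eta)^{r_0}\psi^{1+\eta/2}.
\]
By \eqref{rdef} and Markov's inequality, for $c_0$ small enough,
\[
P(r<r_0)\le r_0^3(2/\eta)^{r_0}e^{-\eta x/2}\psi\le C\psi .
\]
Apply Proposition~\ref{prop2} with a small constant $\zeta\le\min(\eps,\pi_0)/2$. Its conclusion then fails with probability at most $C\psi+C\exp(-cx^{1-4\gamma})$.

Fix $\alpha\ne\beta$. Taking $s=1/2$ in the definition shows that $D_\alpha\ge\delta^2/8$. The function $s\mapsto\sum_aR_{\alpha,a}^{1-s}R_{\beta,a}^s$ has Lipschitz constant at most $\log(1/\eps)$ on $(0,1)$. It is therefore at most $1-D_\alpha+\eta\delta^2/16$ at some $s\in[s_0,1)$, where $s_0>0$ depends only on $\eta,\delta,\eps$. On the support of $\bm R_\alpha$ put
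\[
f(a)=\Big(\frac{R_{\beta,a}+\zeta}{R_{\alpha,a}-\zeta}\Big)^s .
\]
If $\zeta$ is small enough, then
\[
\sum_aR_{\alpha,a}f(a)\le\frac{1-D_\alpha+\eta\delta^2/16+d\zeta^{s_0}}{1-\zeta/\eps}\le1-(1-\eta)D_\alpha .
\]
When the conclusion of Proposition~\ref{prop2} holds, a history $j\in\C_\alpha$ can receive the label $\beta$ only if $\prod_af(a)^{N_{j,a}}\ge\pi_0/2$. By Proposition~\ref{prop1}, this has probability at most $2(\pi_0\eta)^{-1}\exp(-(1-\eta)nD_\alpha/H_j)$. Sum over $j$ and $\beta$.\qed

\subsubsection{Proof of Corollary~\ref{cor1}}

In (a), $\psi\le pe^{-cn}$. In (b), each block of $m$ letters spells $j$ with conditional probability at least $\eps^m$. Hence $H_j\le1+m\eps^{-m}$, and $\psi\le1/p$ for $C$ large.\qed

\subsection{Proof of Theorem~\ref{thm2}}

We may assume that $m$ is large. The posterior law of the labels is a product,
\[
g(z)=\prod_jg_j(z(j)),\qquad g_j(\alpha)\propto\mu_\alpha\prod_aR_{\alpha,a}^{N_{j,a}} .
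\]
Let $z^\circ$ maximize $g$, and put $g^\circ=g(z^\circ)$ and $e_j=1-g_j(z^\circ(j))$. On the event $\mathcal G=\{g^\circ\ge1/m\}$ we have $\sum_je_j\le\log m$. A partition arises from at most $k_0!$ labellings. So for every estimator and every $x>0$,
\begin{equation}\label{post}
\PP\big(\tilde\C=\C,\ g(z)\le x\big)\le k_0!\,x .
\end{equation}
Outside an event of probability $C/m$, $|p_\alpha/p-\mu_\alpha|\le m^{-3}$ for all $\alpha$. In that case (C1) holds with $\pi_0=\mu_{\min}/2$.

\emph{Upper bound for $\tilde\C$.} Give each block of $\tilde\C$ the label that $z^\circ$ uses most often on it, and call the resulting labelling $\tilde z$. On $\mathcal G$, the posterior probability that $z^\circ$ makes at least $\pi_0p/2$ errors is at most $2\log m/(\pi_0p)$. If it makes fewer, (C1) holds and $\tilde\C=\C$, then $\tilde z=z$. Since $\PP(\tilde z=z)\le\EE g^\circ$, using \eqref{post} on $\mathcal G^c$ gives
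\[
\PP(\tilde\C=\C)\le\EE g^\circ+C/m .
\]

\emph{Lower bound for $\hat\C$.} We have $e_j\ge\mu_{\min}\eps^{N_j}$. So on $\mathcal G$, with $r_0=\lfloor c_0m\rfloor$ and $c_0$ small,
\[
\#\{j:N_j<r_0\}\le\mu_{\min}^{-1}\eps^{-r_0}\log m\le p/r_0^3 ,
\]
and hence $r\ge r_0$. Apply Proposition~\ref{prop2} with $\zeta=Cm^{-3}$. On $\mathcal G$, apart from an event of probability $C/m$, we get $\hat k=k_0$, and the log-odds used in Step~2 differ from those of $g_j$ by at most $C(N_j+1)m^{-3}$. Here each kept cluster is named after the $\bm R_\alpha$ nearest to its average.

By Hoeffding's inequality there is a constant $K$ such that the following holds with probability at least $1-1/p$. For all $j$ and all $k>Km$, the letters $\xi_{j,1},\ldots,\xi_{j,k}$ favour $z(j)$ over every other label by a log-likelihood ratio of at least $ck$. Then $\hat z(j)=z^\circ(j)$ whenever $N_j>Km$.

Let $\mathcal F$ be the event that $\hat k=k_0$, the names of the kept clusters are distinct, and $g_j(\hat z(j))\ge e^{-C/m^2}g_j(z^\circ(j))$ for all $j$. It depends on the data only, and we have shown that $\PP(\mathcal G\setminus\mathcal F)\le C/m$. On $\mathcal G\cap\mathcal F$, each $j$ with $\hat z(j)\ne z^\circ(j)$ has $e_j\ge1/3$. There are at most $3\log m$ such $j$, so $g(\hat z)\ge g^\circ-C/m$. Therefore
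\[
\PP(\hat\C=\C)\ge\EE\big[g(\hat z)\ind_{\mathcal G\cap\mathcal F}\big]\ge\EE g^\circ-C/m .
\]
The two bounds prove the theorem.\qed

\subsection{Proof of Theorem~\ref{thm3}}

We first approximate the stationary law by a local function of the labels. We then find the smallest values of that function and convert them into hitting times. The three parts of the theorem follow at the end. Throughout, $m$ is large, and ``w.h.p.'' means with probability tending to one over the labels.

\subsubsection{Words}

Write $\nu(x)=\prod_l\nu_{x_l}$. Since $R_{\alpha,a}\le w\nu_a\le\kappa$,
\begin{equation}\label{crude}
P_i(X_1\cdots X_{|x|}=x)\le w^{|x|}\nu(x)\le\kappa^{|x|},\qquad P^t(i,u)\le\kappa^{t\wedge m}.
\end{equation}
A word $x$ has period $k\ge1$ if $x_l=x_{l+k}$ whenever both are defined. Let $Q=\lceil\log^2m\rceil$, and call a history $j$ \emph{regular} if $j_{[m-Q]}$ has no period $\le Q$. At most $2d^{2Q}$ histories are irregular. We use two properties.

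\medskip\noindent(W1) If $j$ is regular, the histories $yj_{[m-|y|]}$ with $|y|\le Q$ are distinct and have no period $\le Q$. Indeed, either failure would give $j_{[m-Q]}$ such a period.

\medskip\noindent(W2) Every $j$ has a regular predecessor $bj_{[m-1]}$. Indeed, if two letters $b,b'$ both fail, with periods $k,k'\le Q$, then $b=j_k=j_{k+k'}=j_{k'}=b'$.

\medskip Let $m_0=\lceil\log^2\Lambda\rceil$, and let $\chi(j)$ be one plus the number of non-rare letters in $j_{[m-m_0]}$. Uniformly in $k\ge1$,
\begin{equation}\label{count}
\#\{j:\chi(j)=k\}\le e^{Ck\Lambda},\qquad\#\{j\text{ irregular}:\chi(j)=k\}\le e^{o(k\Lambda)}.
\end{equation}
If $\Lambda=m$, use the bounds $d^m$ and $2d^{2Q}$. If $\Lambda=\log m$, use $d^{m_0}(dm)^k$ and $d^{m_0}Q(2dQ+1)^k$. The last bound holds because an irregular history is determined by its period and its first and last $Q$ letters.

\subsubsection{A local approximation of the stationary law}

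In this subsection $\|\cdot\|_m$ is the $L^m$ norm over the labels, and $z_V=(z(u))_{u\in V}$. The maximum of $p^2$ variables has norm at most $p^{2/m}=d^2$ times the largest individual norm.

We use the following consequence of Theorems~2 and~4 of \citet{bblm}. Let $Z$ be a function of independent variables, and obtain $Z^{(u)}$ by resampling the $u$th variable. Suppose that $Z-Z^{(u)}\le I_u$, where $I_u\ge0$ depends only on the original variables. Then for $m\ge2$, with $C$ universal,
\begin{equation}\label{bblm}
\|Z-\EE Z\|_m\le Cm\Big\|\Big(\sum_uI_u^2\Big)^{1/2}\Big\|_m .
\end{equation}

For $0\le s\le m$ define
\[
A(s,T)=\max_i\max_{|x|=s}P_i(X_{T+1}\cdots X_{T+s}=x)/\nu(x).
\]
By the Markov property and \eqref{crude}, every word $x$ and every $t\ge T$ satisfy
\begin{equation}\label{Abound}
P_i(X_{t+1}\cdots X_{t+|x|}=x)\le A(s,T)\,w^{(|x|-s)_+}\nu(x).
\end{equation}

\begin{lemma}\label{step}
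Let $1\le s\le m$, $0\le k\le m$, $L\ge2T+3m$ and $A=A(s,T)$. Fix a history $i$ and a word $v$ of length $s$, and put $Z=P_i(Y_L\text{ ends in }v)/\nu(v)$. Let $V$ be a nonrandom set containing all histories reachable from $i$ in fewer than $k$ steps.
\begin{itemize}
\item[(a)] Suppose that $V$ also contains each history that leads to one ending in $v$ in $t$ steps, for some $1\le t<k-(m-s)$. Then
\[
\big\|Z-\EE[Z\mid z_V]\big\|_m\le CmL\kappa^{k/2}\|A\|_m .
\]
\item[(b)] Let $V'$ consist of $V$ and the histories with a period $\le k$. Let $M_l$ be the number of members of $V'$ ending in $v_{[l]}$. Then
\[
\big|\EE[Z\mid z_V]-1\big|\le C\,\EE[A\mid z_V]\sum_{l=0}^{s-1}\big(L\kappa^k+M_l\kappa^{m-l}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $t<L$ let $I_{u,t}=P_i(Y_t=u,\ Y_L\text{ ends in }v)/\nu(v)$, and put $I_u=\sum_{t<L}I_{u,t}$. Resampling $z(u)$ does not affect paths that avoid $u$, so $Z-Z^{(u)}\le I_u$. Also $\sum_uI_u=LZ\le LA$. We claim that $I_{u,t}\le A\kappa^k$ for $u\notin V$. Assume that $I_{u,t}>0$.

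Suppose that $t<T+m$. Then $t\ge k$ and $L-s-t\ge T$, so the claim follows from \eqref{crude} and \eqref{Abound}.

Suppose that $t\ge T+m$, and let $k'=L-t+m-s$. The hypothesis on $V$ gives $k'\ge k$. If $k'\le m$, the event prescribes a word $yv$ with $|y|=k'$ that starts after time $T$. Then \eqref{Abound} gives $I_{u,t}\le Aw^{k'}\nu(y)\le A\kappa^{k'}$. If $k'>m$, the occurrences of $u$ and $v$ are disjoint, and $I_{u,t}\le Aw^{m-s}\nu(u)w^s\le A\kappa^m$.

Thus $\sum_{u\notin V}I_u^2\le L^2A^2\kappa^k$. Apply \eqref{bblm} conditionally on $z_V$.

(b) Put $t_l=L-s+l$ and $Z_l=P_i(Y_{t_l}\text{ ends in }v_{[l]})/\nu(v_{[l]})$, so that $Z_0=1$ and $Z_s=Z$. With $a=v_{l+1}$,
\[
Z_{l+1}-Z_l=\sum_{u\text{ ending in }v_{[l]}}\frac{P^{t_l}(i,u)}{\nu(v_{[l]})}\Big(\frac{R_{z(u),a}}{\nu_a}-1\Big).
\]
For such $u$, every $i'$ and every $t\ge T+m$, \eqref{Abound} gives
\begin{equation}\label{atom}
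P^t(i',u)\le A\kappa^{m-l}\nu(v_{[l]}).
\end{equation}
So the terms with $u\in V'$ contribute at most $CAM_l\kappa^{m-l}$ in absolute value.

For $u\notin V'$, split $P^{t_l}(i,u)$ according to the time $t$ of the first visit to $u$. The part with $t=t_l$ does not depend on $z(u)$, so its contribution has conditional mean zero given $z_V$. Each $t<t_l$ contributes at most $CA\kappa^k$ after summing over $u$, for the following reasons.
\begin{itemize}
\item If $t\ge T+m$, then $P_i(Y_t\text{ ends in }v_{[l]})\le A\nu(v_{[l]})$. A return to $u$ takes more than $k$ steps, so $P^{t_l-t}(u,u)\le\kappa^k$.
\item If $t<T+m$, only $t\ge k$ contributes, and $P_i(Y_t\text{ ends in }v_{[l]})\le\kappa^{k\wedge l}$. Since $t_l-t\ge T+m$, the return probability is bounded by \eqref{atom}. Finally $(k\wedge l)+m-l\ge k$.
\end{itemize}
Sum over $t$ and $l$.
\end{proof}

For a constant $K$, let $\ell=\lceil K\log m\rceil$ and define the probability vector
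\[
\tilde q_j=\sum_{u\in\Sigma^m}\nu(u)P^\ell(u,j).
\]
The entry $\tilde q_j$ depends only on the labels in $V(j)=\{yj_{[m-|y|]}:1\le|y|\le\ell\}$, and $\tilde q_j\le\kappa^m$.

\begin{lemma}\label{local}
There is a nonrandom $L\le m^C$ with the following property. For every $B>0$ and every sufficiently large $K$, w.h.p.
\[
|P^L(i,j)-\tilde q_j|\le m^{-B}\big(\nu(j)+\tilde q_j\big)\quad\text{for all $i$ and all regular $j$.}
\]
\end{lemma}

\begin{proof}
We first find $T\le m^C$ with $\|A(m,T)\|_m\le m^C$. Apply Lemma~\ref{step} with $s=m-\Delta$, $L=2T+3m$ and $k=\lfloor c\Delta\rfloor$, where $c\in(0,1)$ satisfies $d^c\le\kappa^{-1/2}$. Let $V$ be the set of histories reachable from $i$ in fewer than $k$ steps. The extra hypothesis in (a) is void, and $M_l\le3d^k$. Maximizing over $(i,v)$ gives, for some $c_1>0$,
\begin{equation}\label{iter}
\|A(m-\Delta,2T+3m)\|_m\le1+C(2T+3m)^2e^{-c_1\Delta}\|A(m-\Delta,T)\|_m .
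\end{equation}
Let $c_2=c_1/(2\log w)$. Starting from $\Delta_0=m$ and $T_0=0$, put
\[
\Delta_{l+1}=\lceil\Delta_l/(1+c_2)\rceil,\qquad T_{l+1}=2T_l+3m,
\]
as long as $\Delta_{l+1}\ge K_1\log m$. There are $O(\log m)$ steps, so $T_l\le m^C$ with $C$ independent of $K_1\ge1$. By \eqref{Abound},
\[
A(m-\Delta_{l+1},T_l)\le e^{c_1\Delta_{l+1}/2}A(m-\Delta_l,T_l).
\]
Since $A(0,0)=1$, induction with \eqref{iter} gives $\|A(m-\Delta_l,T_l)\|_m\le2$ at every step, if $K_1$ is large. The last $\Delta_l$ is $O(\log m)$. With $T$ the last $T_l$, the variable $A=A(m,T)$ therefore has $\|A\|_m\le2w^{O(\log m)}\le m^C$.

Now let $L'=2T+4m$ and let $j$ be regular. Suppose first that $j$ cannot be reached from $i$ within $Q$ steps. Take $s=m$ and $k=\ell$. Let $V$ consist of $V(j)$ and the histories reachable from $i$ in fewer than $\ell$ steps. Lemma~\ref{step}(a) applies to $P^{L'}(i,j)/\nu(j)$. For its conditional mean, write
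\[
P^{L'}(i,j)=\sum_vP^{L'-\ell}(i,v)P^\ell(v,j),
\]
where $v$ runs over the words $yj_{[m-\ell]}$ with $|y|=\ell$. The second factor is a function of $z_V$. Apply Lemma~\ref{step}(b) to the first.

We always have $M_l\le5d^\ell$, and we claim that $M_l=0$ for $m-Q/2<l<m$. For these $l$, a history ending in $v_{[l]}$ has the form $xj_{[m-|x|]}$ with $\ell<|x|\le Q-\ell$. By (W1) it is not in $V(j)$ and has no period $\le\ell$. By the choice of $i$, it cannot be reached from $i$ in fewer than $\ell$ steps. This proves the claim. Consequently
\[
\bigg\|\frac{P^{L'}(i,j)-\tilde q_j}{\nu(j)+\tilde q_j}\bigg\|_m\le m^C\big(\kappa^{\ell/2}+d^\ell\kappa^{Q/2}\big),
\]
with $C$ independent of $K$. For $K$ large, the maximum of these ratios over all such pairs $(i,j)$ is w.h.p.\ at most $m^{-B}/2$ in absolute value.

Finally put $L=L'+m$. From any starting point, the chain at time $m$ is within $Q$ steps of $j$ with probability at most $2d^Q\kappa^m$. This adds an error of at most $2d^Q\kappa^m(A\nu(j)+\tilde q_j)$. It is negligible because $A\le m^{C+1}$ w.h.p.
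\end{proof}

\subsubsection{The smallest stationary probabilities}

\begin{lemma}\label{extreme}
There are $B_0,c,C>0$ such that, for every sufficiently large $K$, w.h.p.:
\begin{itemize}
\item[(a)] every regular $j$ has $\tilde q_j\ge c\chi(j)^2\Lambda/n_0$ and $\tilde q_j\ge m^{-B_0}\nu(j)$;
\item[(b)] at least $e^{\Lambda/4}$ regular $j$ have $\tilde q_j\le C\Lambda/n_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a regular $j$. The histories $u_y=yj_{[m-|y|]}$, $|y|\le\ell$, are distinct by (W1), so their labels are independent. Put $W_y=\nu(u_y)^{-1}\sum_u\nu(u)P^{\ell-|y|}(u,u_y)$. Then $W_y=1$ when $|y|=\ell$, and otherwise
\[
W_y=\sum_{b\in\Sigma}\nu_b\frac{R_{z(u_{by}),a}}{\nu_a}W_{by},\qquad a=j_{m-|y|}.
\]
This is a multiplicative cascade. It gives $\EE W_y=1$ and $\EE W_y^2\le1+\kappa\max_b\EE W_{by}^2$. Hence $\EE W_y^2\le1/(1-\kappa)$.

Let $\omega(y)=\nu(y)(\eps/\nu_*)^{|y|}$. For $M\ge2$, let $\Y$ be the set of words $y$ such that $\omega(y)\le M^{-\theta}$ and no proper suffix of $y$ has this property. Each letter multiplies $\omega$ by a factor in $[\eps,\max_a\nu_a]$. So $\Y$ is the set of leaves of a finite full $d$-ary tree, and \eqref{theta} gives $\sum_{y\in\Y}\omega(y)^{1/\theta}=1$. It follows that, for $y\in\Y$,
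\[
\eps M^{-\theta}\le\omega(y)\le M^{-\theta},\qquad|y|\le C_1\log M,\qquad M\le|\Y|\le M/\eps .
\]
We only use $M=O(m^2)$, so $|y|\le\ell$ if $K$ is large. The $W_y$, $y\in\Y$, are then independent, and
\begin{equation}\label{line}
\tilde q_j=\sum_{y\in\Y}\nu(u_y)P^{|y|}(u_y,j)W_y,\qquad
\nu(u_y)\eps^{|y|}=\omega(y)\,\nu_*^{|y|}\,\nu(j_{[m-|y|]}).
\end{equation}

(a) Take $M=C_2\chi(j)\Lambda$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give
\[
\PP\Big(\sum_{y\in\Y}W_y<M/2\Big)\le e^{-(1-\kappa)M/8}.
\]
By \eqref{count}, if $C_2$ is large then w.h.p.\ $\sum_{y\in\Y}W_y\ge M/2$ for every regular $j$.

Choose $b_0>1$ with $\nu_a\ge b_0\nu_*$ for all non-rare $a$. Write $\chi=\chi(j)$. Since $|y|\le m_0+C_1\log\chi$, the word $j_{[m-|y|]}$ has at least $\chi-1-C_1\log\chi$ non-rare letters. As $P^{|y|}(u_y,j)\ge\eps^{|y|}$, \eqref{line} yields
\[
\tilde q_j\ge\frac\eps2\,\nu_*^m\,b_0^{\chi-1-C_1\log\chi}(C_2\chi\Lambda)^{1-\theta}\ge c\chi^2\Lambda/n_0 .
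\]
The second bound follows in the same way from $\nu(u_y)\eps^{|y|}\ge(\eps\nu_*)^{C_1\log M}\nu(j)$.

(b) There is a family of at least $e^{\Lambda/2}$ regular histories with disjoint sets $V(j)$, each ending in $a_0^{m_0}$ and having at most one non-rare letter. If $\Lambda=m$, there are at least $2^{m-m_0}-2d^{2Q}$ candidates. Each $V(j)$ meets at most $4d^{2\ell}$ others, so a greedy choice suffices. If $\Lambda=\log m$, fix $b\ne a_0$ and take the words $a_0^kba_0^{m-k-1}$, with $k\in[m/3,2m/3]$ a multiple of $\ell$.

Take $M=c_0\Lambda$. For $j$ in the family, consider the event that $\sum_{y\in\Y}W_y\le2|\Y|$ and that $z(u_x)=\alpha_0$ for every nonempty suffix $x$ of a word in $\Y$. There are at most $2|\Y|$ such suffixes, and their labels are independent of the $W_y$. So the event has probability at least $\frac12\mu_{\min}^{2M/\eps}\ge e^{-\Lambda/8}$, if $c_0$ is small. On this event $P^{|y|}(u_y,j)=\eps^{|y|}$ for $y\in\Y$, and \eqref{line} gives $\tilde q_j\le C\nu_*^mM^{1-\theta}\le C\Lambda/n_0$. These events are independent across the family, so w.h.p.\ at least $e^{\Lambda/4}$ of them occur.
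\end{proof}

\subsubsection{Hitting times}

Fix $B=B_0+1$ and a large $K$. Call the labelling \emph{typical} if the conclusions of Lemmas~\ref{local} and~\ref{extreme} hold and $p_\alpha\ge\mu_{\min}p/2$ for all $\alpha$. The labelling is typical w.h.p. All estimates below are uniform over typical labellings.

For regular $j$ and every $i$ we now have $P^L(i,j)=(1+o(1))\tilde q_j$, and hence $q_j=(1+o(1))\tilde q_j$. The irregular histories have $\tilde q$-mass at most $2d^{2Q}\kappa^m=o(1)$. So any two rows of $P^L$ are within $1/e$ in total variation. Put $\tm=2m^2L\le m^C$. Since $q_j\ge\eps^m$,
\begin{equation}\label{mix}
|P^t(i,j)/q_j-1|\le e^{-m^2}\qquad\text{for all $i,j$ and all }t\ge\tm .
\end{equation}
A regular predecessor $j'$ of $j$ has $q_j\ge\eps q_{j'}$ and $\chi(j')\ge\chi(j)/2$. So (W2) and Lemma~\ref{extreme}(a) give
\begin{equation}\label{qlow}
q_j\ge c\chi(j)^2\Lambda/n_0\qquad\text{for all }j .
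\end{equation}

\begin{lemma}\label{hit}
For typical labellings, $1\le q_jH_j\le C$ for all $j$. Uniformly over regular $j$ and letters $a$, $q_jH_j\to1$, and the law of $q_j\tau_j$ under $P_{j\oplus a}$ converges to the standard exponential law.
\end{lemma}

\begin{proof}
This is the usual exponential approximation for rarely visited states \citep{ald}. The mean return time to $j$ is
\begin{equation}\label{kac}
1/q_j=\sum_aR_{z(j),a}E_{j\oplus a}\tau_j\le H_j .
\end{equation}
Let $\Gamma_j=\sum_{t=1}^{m\tm}P^t(j,j)$. By \eqref{crude}, $\Gamma_j\le C$. For regular $j$, a return takes more than $Q$ steps, so $\Gamma_j\le m\tm\kappa^Q=o(1)$.

Let $F$ count the visits to $j$ during $[\tm,m\tm)$. By \eqref{mix}, $E_iF=(1+o(1))m\tm q_j$, and this is $o(1)$. Also $E_iF^2\le(1+2\Gamma_j)E_iF$. By the Cauchy--Schwarz inequality,
\[
\min_iP_i(\tau_j\le m\tm)\ge(1-o(1))\,m\tm q_j/(1+2\Gamma_j).
\]
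Iterating over blocks of length $m\tm$ gives the upper bounds on $H_j$. For regular $j$ it also gives $P_i(q_j\tau_j>x)\le(1+o(1))e^{-(1-o(1))x}$, uniformly in $i$ and $x\ge0$.

Since $R_{z(j),a}\ge\eps$, \eqref{kac} now forces $q_jE_{j\oplus a}\tau_j\to1$ for each $a$. The tail bound gives uniform integrability. So every subsequential limit law has mean one and tail at most $e^{-x}$, and it must be standard exponential.
\end{proof}

\subsubsection{Proof of parts (a) and (b)}

Let the labelling be typical. By \eqref{count}, \eqref{qlow} and Lemma~\ref{hit}, $\Psi(Cn_0)<1$ for large $C$. By Lemma~\ref{extreme}(b) and $1/H_j\le q_j$, we have $\Psi(cn_0)\ge e^{\Lambda/4-O(c\Lambda)}>1$ for small $c$. This proves (a). Writing $x_j=n_*D_{z(j)}/H_j$, we obtain
\begin{equation}\label{xj}
\sum_je^{-x_j}=1,\qquad x_j\ge c\chi(j)^2\Lambda .
\end{equation}
Hence $\Psi((1+\eta/2)n_*)\le e^{-c\eta\Lambda}\to0$. Part (b) follows from Theorem~\ref{thm1}, applied with $\eta'$ such that $(1-\eta')(1+\eta)=1+\eta/2$.

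\subsubsection{Proof of part (c)}

For $j\in\C_\alpha$, let $\beta$ attain the minimum defining $D_\alpha$, and put
\[
\mathcal E_j=\Big\{\sum_aN_{j,a}\log(R_{\beta,a}/R_{\alpha,a})\ge0\Big\}.
\]
On $\mathcal E_j$, the posterior probability $g_j(z(j))$ is at most $1/(1+\mu_{\min})$. By \eqref{post}, it suffices to show that the number of these events that occur tends to infinity in probability.

\begin{lemma}\label{single}
Let the labelling be typical, let $j\in\C_\alpha$ be regular, and suppose that $\bar N=nq_j\to\infty$. Then $P_i(\mathcal E_j)\ge\exp(-(D_\alpha+o(1))\bar N)$ for every $i$.
\end{lemma}

\begin{proof}
Put $\rho=1-D_\alpha\in(0,1)$ and fix a small $\zeta>0$. Let $k=\lfloor(1-\zeta)\rho\bar N\rfloor$ and $k'=\lceil(1+\zeta)\rho\bar N\rceil$. Require that $\xi_{j,1},\ldots,\xi_{j,k}$ have a nonnegative log-likelihood ratio for $\beta$ against $\alpha$. Require also that $\xi_{j,k+1},\ldots,\xi_{j,k'}$ all equal a fixed letter $a$ with $R_{\beta,a}>R_{\alpha,a}$. By Cram\'er's theorem, these requirements have probability at least $\rho^{k+o(k)}\eps^{k'-k}$. Together with $k\le N_j\le k'$, they imply $\mathcal E_j$.

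Given the letters $\xi_{j,l}$, the time of the first visit to $j$ and the gaps between successive visits are independent. Multiply them all by $q_j$. The first is at most $2$ with probability at least $1/3$. By Lemma~\ref{hit}, each gap converges in law to a standard exponential variable, whatever the letters are.

Let $I=1/\rho-1+\log\rho$, the Cram\'er rate of the exponential law at $1/\rho$. We can fix $l_0$ such that, for large $m$, the average of $l_0$ successive scaled gaps lies in $\big((1-\zeta/2)/\rho,(1+\zeta/2)/\rho\big)$ with probability at least $e^{-l_0(I+\zeta)}$. Impose this on each of the first $\lceil k'/l_0\rceil$ blocks of gaps. Then, for large $\bar N$, visit number $k$ occurs before time $n$ and visit number $k'+1$ occurs after it. Therefore
\[
-\log P_i(\mathcal E_j)\le\bar N\big(\rho I-\rho\log\rho+O(\zeta)+o(1)\big)=\bar N\big(1-\rho+O(\zeta)+o(1)\big).
\]
Let $\zeta\downarrow0$.
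\end{proof}

We may assume that $\eta<1/2$. An estimator can ignore observations, so by (a) we may also assume that $n\ge cn_0$ for a small $c>0$. Fix $Y_0$ and a typical labelling with $n\le(1-\eta)n_*$. Let
\[
J=\{j\text{ regular}:x_j\le\Lambda^2\},\qquad S=\sum_{j\in J}\ind(\mathcal E_j).
\]
By \eqref{count} and \eqref{xj}, the irregular histories contribute $o(1)$ to $\sum_je^{-x_j}$. Those with $x_j>\Lambda^2$ contribute at most $e^{-\Lambda^2/2}\sum_ke^{Ck\Lambda-ck^2\Lambda/2}=o(1)$. Thus
\[
\sum_{j\in J}e^{-x_j}=1-o(1),\qquad|J|\le e^{\Lambda^2},\qquad c\Lambda\le nq_j\le C\Lambda^2\quad(j\in J).
\]
Lemmas~\ref{hit} and~\ref{single} give $P(\mathcal E_j)\ge e^{-(1-\eta/2)x_j}\ge e^{-\Lambda^2}$ for $j\in J$. Hence
\begin{equation}\label{mean}
ES\ge\sum_{j\in J}e^{-(1-\eta/2)x_j}\ge\tfrac12e^{c\eta\Lambda}.
\end{equation}

It remains to bound the variance. Consider the path up to time $(\lceil n/\tm\rceil+1)\tm$. Replace its law by the one under which $Y_{\tm},Y_{2\tm},\ldots$ are independent with law $q$ and are joined by independent Markov bridges. By \eqref{mix} and $n=e^{O(m)}$, the density between the two laws is uniformly $1+o(1)$. So we may work under the new law, and transfer expectations of nonnegative variables at that cost.

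Now $S$ is a function of independent inputs. Input $l$ consists of $Y_{l\tm}$ and the uniform variable that generates the bridge ending there. Resampling it changes only the transitions made at times in $[(l-1)\tm,(l+1)\tm)$. Let $J_l$ be the set of members of $J$ visited in this window by the old or the new path. Then
\[
(S-S^{(l)})_+\le\sum_{j\in J_l}\ind(\mathcal E_j)\le|J_l| .
\]
Put $U=\max_l|J_l|$, $U_j=\#\{l:j\in J_l\}$ and $k=\lceil\Lambda^2\rceil$. The Efron--Stein inequality and H\"older's inequality give
\begin{equation}\label{var}
\operatorname{Var}S\le\sum_lE(S-S^{(l)})_+^2\le\sum_{j\in J}E\big[\ind(\mathcal E_j)UU_j\big]\le3\sum_{j\in J}P(\mathcal E_j)\|U\|_{2k}\|U_j\|_{2k},
\end{equation}
because $P(\mathcal E_j)^{-1/k}\le3$. The norms are now taken over the inputs and their copies.

The indicators $\ind(j\in J_l)$ are independent within each residue class of $l$ modulo $3$. Their total mean is at most $1+C(n+\tm)q_j\le C\Lambda^2$. So $\|U_j\|_{2k}\le C\Lambda^2$.

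To bound $U$, put $\Gamma=\max_i\sum_{t=0}^{2\tm}P^t(i,J)$. By \eqref{crude},
\[
\Gamma\le\sum_{t=0}^{2\tm}\min\big(1,|J|\kappa^{t\wedge m}\big)\le\Lambda^C .
\]
For $\Lambda=m$ this follows from $\tm\le m^C$, and for $\Lambda=\log m$ it follows from $|J|\le e^{\Lambda^2}$. Let $F_l$ count the visits to $J$ in window $l$. Ordering the visit times as in the proof of Proposition~\ref{prop1} gives $EF_l^{2k}\le2(2k)!\,\Gamma^{2k-1}EF_l$. Moreover $\sum_lEF_l\le C(\Gamma+\Lambda^2|J|)\le e^{C\Lambda^2}$. Since $|J_l|$ is at most the sum of two variables distributed as $F_l$, we get $\|U\|_{2k}\le Ck\Gamma\le\Lambda^C$.

Thus \eqref{var} gives $\operatorname{Var}S\le\Lambda^CES$. By \eqref{mean} and Chebyshev's inequality, $S\to\infty$ in probability. This proves (c).

Finally, consider the solution $x$ of $\sum_j\exp(-xD_{z(j)}q_j)=1$. Since $q_j\ge1/H_j$, we have $x\le n_*$. By Lemma~\ref{hit}, the sum evaluated at $(1-\eta)n_*$ is at least the middle term of \eqref{mean}, which diverges. So $x\ge(1-\eta)n_*$ w.h.p.\ for every $\eta>0$.\qed

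\end{document}
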